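# Identifiability and Consistency of RAW-PLS: A Four-Point Counterexample and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

RAW-PLS predicts a response from a point cloud by transporting the cloud onto a learned template. Faes and Amir Haeri state two theorems about it. The principal one asserts that every population risk minimizer recovers the true dictionary and attains the best invariant risk. That theorem is false, so no proof at full strength exists. We give two four-point clouds that satisfy its hypotheses, have opposite responses, and receive the same representation under every template. Both conclusions fail, at every regularization level and unrolling depth. The second theorem, on excess risk, is true. We prove it using only the fundamental theorem of calculus and the variance of a sample mean. A separate self-contained argument gives a finite-sample version with the claimed dependence on dimension and depth.

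*Keywords:* fused Gromov–Wasserstein, Sinkhorn iteration, identifiability, counterexample, excess risk

## 1. Introduction

A predictor cannot separate two samples that its representation has merged. In RAW-PLS [1], the representation consists of masses and feature averages computed from an unrolled transport plan. Geometry reaches the plan only through weighted sums of distances and squared distances, and different shapes can share the sums that matter. This limits what any template can learn.

**The two statements.** Under Assumptions 1–5, restated in Appendix A.2, the following are claimed in [1].

- **Statement I** ([1, Theorem 1]). Every population risk minimizer (a) contains the true atoms in its dictionary, up to permutation, and (b) attains the least risk among reparametrization-invariant predictors.
- **Statement II** ([1, Theorem 2]). The empirical risk minimizer has excess risk $O_p\big(\sqrt{KC\log\Lambda_\varepsilon/N}\big)$. Here $K$ counts atoms, $C$ channels and $N$ samples, and $\Lambda_\varepsilon$ is the constant in (4).

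**Contributions.**

1. A counterexample to both parts of Statement I (Theorem 1).
2. What remains of Statement I: a sharp bound on the approximation error, and a case in which (b) holds exactly while (a) still fails (Propositions 1 and 2).
3. A short proof of Statement II with no Lipschitz computation and no empirical-process theory (Theorem 2).
4. An explicit bound for every $N$, which needs no lower bound on the sample weights (Theorem 3).

No lemma of [1] is used.

## 2. Related work

### 2.1. Transport onto learned templates

The transport layer combines the fused Gromov–Wasserstein cost [2], the linearized iteration of Peyré, Cuturi and Solomon [3], and Sinkhorn scaling [4]. Mialon et al. [5] pool features by transport to a trainable reference, and Vincent-Cuaz et al. [6] learn fused templates for graphs. The closest work is [1] itself. We know of no other treatment of its two statements.

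### 2.2. Indistinguishable point clouds

Pozdnyakov and Ceriotti [7] construct distinct clouds that distance-based message passing cannot separate, and Chen et al. [8] relate the underlying Weisfeiler–Lehman test to Gromov–Wasserstein distances. Our counterexample borrows the principle that an iteration preserves a symmetric partition of the points. It needs to match only mean distances between classes, where [7] matches multisets of distances. Sevetlidis [9] discusses the general point that supervised risk need not identify a representation.

### 2.3. Stability and uniform convergence

Comparing positive vectors through logarithmic ratios is classical [10], and is standard for Sinkhorn's algorithm [11, 12]. Lemma 1 carries this idea through the outer iteration. Theorem 2 uses an elementary Sobolev inequality. Genevay et al. [13] earlier used Sobolev regularity to obtain $N^{-1/2}$ rates in entropic transport. Theorem 3 uses Dudley's chaining [14], symmetrization [15] and the finite maximal inequality [16]. These tools are not ours, and we prove the cases we need.

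## 3. Method

### 3.1. Samples and templates

A sample is a probability measure $\mu=\sum_{i=1}^m a_i\delta_{(p_i,f_i)}$ with weights $a_i>0$, positions $p_i\in\mathbb R^d$ and features $f_i\in\mathbb R^C$. Let $F$ have rows $f_i$, and put $A_{ii'}=\kappa(\|p_i-p_{i'}\|)$. As in [1, Section 3.1], $\kappa$ is 1-Lipschitz with values in $[0,1]$.

A template $\Theta=(G,L,b,W)$ consists of atoms $g_1,\dots,g_K\in\mathbb R^C$, positions $L_1,\dots,L_K\in\mathbb R^r$, a positive probability vector $b$, and a positive diagonal matrix $W$. It determines
$$M_{ik}=(f_i-g_k)^\top W(f_i-g_k),\qquad D_{kl}=\kappa(\|L_k-L_l\|).$$

### 3.2. Unrolled transport

Fix $\alpha\in[0,1]$, $\varepsilon>0$ and integers $S,J\ge1$. Start from $T^{(0)}=ab^\top$. For $s=0,\dots,S-1$, form
$$Q^{(s)}=(1-\alpha)M+\alpha\big(A^{\circ2}a\mathbf 1^\top+\mathbf 1b^\top D^{\circ2}-2AT^{(s)}D\big),\qquad V=\exp(-Q^{(s)}/\varepsilon),\tag{1}$$
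with entrywise squares and exponential. From $u=\mathbf 1$ and $v=\mathbf 1$, repeat $J$ times
$$u\leftarrow a\oslash(Vv),\qquad v\leftarrow b\oslash(V^\top u),\tag{2}$$
where $\oslash$ is entrywise division. Set $T^{(s+1)}=\operatorname{diag}(u)V\operatorname{diag}(v)$. Every plan is positive and has total mass one.

Definition 1 of [1] initializes only $u$, so it can also be read as beginning with one extra update of $v$. Our proofs cover both readings.

### 3.3. Barycentric representation and risk

With $T=T^{(S)}$ and a response $Y\in\mathbb R^q$, define
$$\Phi(\mu;\Theta)=\big(T^\top\mathbf 1,\ \operatorname{diag}(T^\top\mathbf 1)^{-1}T^\top F\big),\quad h_{\Theta,\beta}=\beta^\top\Phi,\quad \mathcal R(\Theta,\beta)=\mathbb E\|Y-h_{\Theta,\beta}(\mu)\|^2.\tag{3}$$

## 4. Theoretical guarantees

This section describes the arguments. Appendix A contains the statements and proofs.

For identifiability, take two short segments, one above the other, and give the endpoints of each segment a common feature. Turn the upper segment through a right angle, and lower it until the mean distance between upper and lower endpoints returns to its former value. The distance between the two centroids has now changed, but no iterate of the transport has. If the response is that centroid distance, all templates are equally uninformative (Theorem 1).

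For consistency, the predictor is a smooth function of finitely many bounded coordinates. The supremum of a smooth function on a cube is at most a finite sum of integrals of the absolute values of its derivatives. For the estimation error, each such derivative is a centered sample mean, of size $N^{-1/2}$. This proves Statement II (Theorem 2).

To track the constants, we compare two runs of the algorithm on a logarithmic scale. Errors then add across Sinkhorn updates, however small the denominators are (Lemma 1). This gives the explicit bound (Theorem 3).

## 5. Discussion

**Positioning.** The proof of Statement II in [1] estimates the derivative of each stage, bounds the Sinkhorn denominators from below, and invokes the Donsker property of Lipschitz classes. Theorem 2 replaces these steps with a compactness remark and a one-variable inequality. The proof in [1] also treats the loss as bounded, which its finite-variance noise assumption does not provide. Our arguments need only $\mathbb E\|Y\|^2<\infty$.

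**Caveats and limitations.** Theorem 2 has a large constant, so Theorem 3 is the result to use when dimension or depth varies. Its prefactor records the size of the predictions and responses, which the $O_p$ notation of [1] suppresses. Both results concern global minimizers of the squared loss, as Statement II does. Nothing here bears on the experiments in [1].

## 6. Conclusion

The least-squares RAW-PLS estimator approaches the best risk in its own class at the stated rate. Assumptions 1–5 guarantee neither that this is the best invariant risk nor that the learned atoms are the true ones.

## Appendix A. Full proofs

### Appendix A.1. Setup and notation

The pairs $(\mu_n,Y_n)$, $n\le N$, are i.i.d. copies of $(\mu,Y)$, and templates range over a set $\mathbb T$. As in the proof of Statement I in [1], *invariant* means invariant under spatial isometries. Let $h_{\rm inv}$ be the conditional expectation of $Y$ given the invariant $\sigma$-field of $\mu$, and let $\mathcal R_{\rm inv}$ be its risk.

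In Statement I the head $\beta$ is unrestricted. In Statement II, empirical and population risks are minimized over $\mathcal P=\mathbb T\times\{\|\beta\|\le B\}$. That statement involves
$$\Lambda_\varepsilon=(c_1\varepsilon^{-1}\rho^{-2})^{S(J+1)}\operatorname{poly}(R,K,\rho^{-1}),\tag{4}$$
and so presupposes a floor $\rho>0$ on all $a_i$ and $b_k$. We take the unspecified constant $c_1$ and the polynomial to be at least 1.

Let $\hat\theta$ be any measurable empirical risk minimizer over $\mathcal P$, and put $\mathcal E_N=\mathcal R(\hat\theta)-\inf_{\mathcal P}\mathcal R\ge0$. For an array, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise norms.

### Appendix A.2. Structural generative model

The hypotheses of [1] are as follows.

**Assumption 1 (Latent atoms).** The true atoms $g_1^*,\dots,g_{K^*}^*$, with $K^*\le K$, have pairwise $W$-distances at least $\delta>0$.

**Assumption 2 (Sampling).** Each sample has activations $\omega_k\ge0$ and centers $c_k$. Atom $k$ supplies points near $c_k$, of total mass proportional to $\omega_k$, with features $g_k^*$ plus i.i.d. sub-Gaussian noise. The positions may then be reparametrized.

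**Assumption 3 (Response).** With $\Gamma_{kl}=\kappa(\|c_k-c_l\|)$, we have $Y=\langle B^*,\psi(\omega,\Gamma)\rangle+e$. The map $\psi$ is Lipschitz, $\mathbb E[e\mid\mu]=0$, and $e$ has finite variance.

**Assumption 4 (Non-degeneracy).** The vector $\psi(\omega,\Gamma)$ has positive definite covariance, and no block of $B^*$ vanishes.

**Assumption 5 (Regularity).** All features have norm at most $R$, the set $\mathbb T$ is compact, $\varepsilon$ is fixed, and every active atom supplies at least $\underline m$ points.

Assumptions 3 and 4 give $\|Y\|_{L^2}<\infty$.

### Appendix A.3. Invariance and stability

**Proposition 1 (Approximation error).** *For all $(\Theta,\beta)$,*
$$\mathcal R(\Theta,\beta)=\mathcal R_{\rm inv}+\mathbb E\|h_{\rm inv}-h_{\Theta,\beta}\|^2.$$
*Consequently, with $\beta$ unrestricted,*
$$0\le\inf\mathcal R-\mathcal R_{\rm inv}\le\mathbb E\|h_{\rm inv}-\mathbb EY\|^2.\tag{5}$$

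*Proof.* Isometries preserve $(F,a,A)$, so $h_{\Theta,\beta}$ is invariant. The identity is then the orthogonality property of conditional expectation. The mass coordinates of $\Phi$ sum to one, so the constant $\mathbb EY$ is among the predictors. This gives the upper bound. ∎

**Remark 1.** Neither side of (5) can be improved under Assumptions 1–5. Proposition 2 attains the lower bound and Theorem 1 attains the upper bound.

The next lemma is needed only for Theorem 3. Write a parameter as $\theta=(G,L,\log b,W,\beta)$, with norm
$$\|\theta\|=\max\Big\{\max_k\|g_k\|,\ \max_k\|L_k\|,\ \|\log b\|_\infty,\ \|W\|_{\rm op},\ \|\beta\|\Big\}.$$
Set
$$U=\max\{1,R,\sup_{\mathcal P}\|\theta\|\},\quad H=\max\{1,B\}\sqrt{1+KR^2},\quad \gamma=7J(1+3/\varepsilon),\quad \lambda=19U^2\gamma^S.$$

**Lemma 1 (Stability).** *For every sample with features of norm at most $R$, and all $\theta,\theta'\in\mathcal P$,*
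$$\|h_\theta\|\le H,\qquad\|h_\theta-h_{\theta'}\|\le H\lambda\|\theta-\theta'\|.$$

*Proof.* For positive arrays let $d_{\log}(x,x')=\|\log x-\log x'\|_\infty$. This distance is subadditive under entrywise products and quotients, and summing entries does not increase it. For arrays of total mass one,
$$\|x-x'\|_1\le d_{\log}(x,x').\tag{6}$$
To see this, sum the scalar inequality $|y-y'|\le\frac12(y+y')|\log y-\log y'|$, which restates $|\tanh t|\le|t|$.

Let $\eta=\|\theta-\theta'\|$ and $E_s=9U^2\gamma^s\eta$, and mark the second run with primes. We show by induction that $d_{\log}(T^{(s)},T'^{(s)})\le E_s$. For $s=0$ the distance is at most $\eta$.

We have $\|M-M'\|_\infty\le8U^2\eta$ and $\|D-D'\|_\infty\le2\eta$. By (6), the three terms in the bracket of (1) change by at most $0$, $5\eta$ and $2E_s+4\eta$. Hence
$$\|Q^{(s)}-Q'^{(s)}\|_\infty\le9U^2\eta+2E_s\le3E_s,$$
and so $d_{\log}(b,b')+d_{\log}(V,V')\le\Delta:=(1+3/\varepsilon)E_s$.

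The quantity $\max\{d_{\log}(u,u'),d_{\log}(v,v')\}$ starts at zero, and each update in (2) raises it by at most $\Delta$. There are at most $2J+1$ updates. The new plans are therefore within $(4J+3)\Delta\le E_{s+1}$, which completes the induction.

By (6), the final mass vectors differ by at most $E_S$. The normalized columns of the two plans are within $2E_S$ in $d_{\log}$, so corresponding barycenters differ by at most $2RE_S$. Thus
$$\|\Phi\|\le\sqrt{1+KR^2},\qquad\|\Phi-\Phi'\|\le2E_S\sqrt{1+KR^2}.$$
It follows that $\|h_\theta\|\le H$ and $\|h_\theta-h_{\theta'}\|\le H(\eta+2E_S)\le H\lambda\eta$. ∎

### Appendix A.4. Atom recovery

Call a template *collapsed* if all its atoms $g_k$ coincide and all its positions $L_k$ coincide.

**Proposition 2 (Optimal prediction without recovery).** *In addition to Assumptions 1–5, suppose that the features are noiseless, the true atoms are affinely independent, and $\psi$ is an affine function of $\bar\omega=\omega/\sum_k\omega_k$. Then every collapsed template attains $\mathcal R_{\rm inv}$ with a suitable head. If $\mathbb T$ contains such a template and $K^*\ge2$, then part (b) of Statement I holds and part (a) fails.*

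*Proof.* For a collapsed template all columns of $Q^{(s)}$ are equal, so $V=w\mathbf 1^\top$ for a positive vector $w$. The updates (2) give $u_iw_i\propto a_i$ and $v\propto b$. Hence $T^{(s+1)}=ab^\top$, and every barycenter equals
$$\bar f=\sum_ia_if_i=\sum_k\bar\omega_kg_k^*.$$
By affine independence, $\bar\omega$ is an affine function of $\bar f$, and therefore so is $\mathbb E[Y\mid\mu]$. Since the masses sum to one, this function has the form $\beta^\top\Phi$. So the minimum risk is $\mathcal R_{\rm inv}$, and it is attained by a dictionary with only one distinct atom. ∎

**Remark 2.** The hypotheses hold, for example, with two distinct atoms and $Y=\psi=\bar\omega_1$ uniform on $\{1/3,2/3\}$.

### Appendix A.5. Identifiability and consistency

**Theorem 1 (Failure of Statement I).** *Let $d=3$, $\kappa(t)=\min\{t,1\}$ and $K\ge2$. There is a distribution satisfying Assumptions 1–5, with no feature noise or response noise, such that $\mathcal R_{\rm inv}=0$ and*
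$$\min_\beta\mathcal R(\Theta,\beta)=\operatorname{Var}Y=1\qquad\text{for every }\Theta,\ \alpha,\ \varepsilon,\ S,\ J.$$
*Thus every template in $\mathbb T$, whatever its dictionary, is part of a population minimizer, and no minimizer attains $\mathcal R_{\rm inv}$.*

*Proof.* **The distribution.** Fix two $\delta$-separated atoms $g_1^*,g_2^*$ and any $\tau\in(0,1/4]$. Put
$$z_0=\tfrac12,\qquad\bar z=\tfrac12\Big(z_0+\sqrt{z_0^2+4\tau^2}\Big),\qquad z_1=\sqrt{\bar z^2-2\tau^2}.$$
We have $\bar z^2>1/4>2\tau^2$, and strict convexity of the square gives $\bar z^2<z_0^2+2\tau^2$. Hence $0<z_1<z_0$. Define two samples, each with four points of weight $1/4$:

| Sample | Points 1, 2 (feature $g_1^*$) | Points 3, 4 (feature $g_2^*$) |
|---|---|---|
| $\mu^0$ | $(\pm\tau,0,0)$ | $(\pm\tau,0,z_0)$ |
| $\mu^1$ | $(\pm\tau,0,0)$ | $(0,\pm\tau,z_1)$ |

Draw each with probability $1/2$. The activations are $(1/2,1/2)$, the centers are the centroids of the two pairs, and the reparametrization is the identity. Thus $\Gamma_{12}=z_j$ for $\mu^j$. Take $B^*=1$, $e=0$ and
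$$Y=\psi=\frac{2\Gamma_{12}-z_0-z_1}{z_0-z_1}\in\{-1,1\}.$$
Assumptions 1–5 hold with $\underline m=2$. The distance between the centroids of the two feature classes is an invariant function of the sample, and it determines $Y$. So $\mathcal R_{\rm inv}=0$.

**The plans coincide.** All distances are less than 1, so both structure matrices have the form
$$A=\begin{pmatrix}0&2\tau&t&t'\\2\tau&0&t'&t\\t&t'&0&2\tau\\t'&t&2\tau&0\end{pmatrix},\qquad t+t'=2\bar z.$$
Here $(t,t')=\big(z_0,\sqrt{z_0^2+4\tau^2}\big)$ for $\mu^0$, and $t=t'=\bar z$ for $\mu^1$.

We claim that $T^{(s)}$ is the same for both samples and has rows of the form $(x,x,y,y)$. This holds for $ab^\top$. If it holds at step $s$, then for both samples the first two rows of $AT^{(s)}$ equal $2\tau x+2\bar zy$, and the last two equal $2\bar zx+2\tau y$.

The matrices $M$ and $\mathbf 1b^\top D^{\circ2}$ are also common to the samples and have this row pattern. The remaining term $A^{\circ2}a\mathbf 1^\top$ is a constant matrix, because the rows of $A$ are permutations of one another.

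The two kernels $V$ therefore have this row pattern and differ only by a positive scalar factor. The scaling vector updated first absorbs the factor, and every update preserves the pattern. This proves the claim at step $s+1$.

**The risk.** The samples also share $F$, so $\Phi(\mu^0;\Theta)=\Phi(\mu^1;\Theta)$. Every predictor thus takes a single value $h$ on both, and has risk $1+h^2$. The minimum is 1, attained at $\beta=0$. ∎

**Remark 3 (Scope).** The spread $\tau$ may be arbitrarily small, and repeating each point equally often gives any $\underline m$. A nonlinear head does not help. Neither does the geometry readout of [1, Section 3.4], since $T^\top AT$ also agrees on the two samples. The example likewise contradicts the quadratic growth asserted in Lemma 5 and Proposition 2 of [1], and the Bayes limit asserted in its Corollary 1.

**Remark 4 (Zero spread).** Placing every point exactly at its center does not restore (b). Take two equally weighted atoms at a distance uniform on $[0,1]$. Let $\psi=(\sqrt2\cos j\pi\Gamma_{12})_{j=1}^q$ and $Y=B^*\psi$, with $B^*$ orthogonal. Then $\mathcal R_{\rm inv}=0$ and $\mathbb EYY^\top=I_q$. Each predictor takes values in a subspace of dimension at most $K(1+C)$, so its risk is at least $q-K(1+C)$. This is positive for large $q$.

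**Remark 5 (The faulty step).** The proof in [1] infers from its Lemma 3 that $\Phi$ encodes $(\omega,\Gamma)$ invertibly. That lemma says nothing about $\Gamma$. Its claim about masses also fails: the last update in (2) forces $T^\top\mathbf 1=b$ for every sample, so the masses cannot track the activations.

We turn to Statement II. Write
$$\ell_\theta=\|h_\theta\|^2-2\langle Y,h_\theta\rangle,\qquad\nu_Ng=\mathbb Eg(\mu,Y)-\frac1N\sum_{n=1}^Ng(\mu_n,Y_n).$$
The function $\ell_\theta$ is the squared loss minus $\|Y\|^2$. For fixed $\theta\in\mathcal P$, empirical optimality gives $\mathcal R(\hat\theta)-\mathcal R(\theta)\le\nu_N\ell_{\hat\theta}-\nu_N\ell_\theta$. The last term has mean zero, so
$$\mathbb E\,\mathcal E_N\le\mathbb E\sup_{\theta\in\mathcal P}\nu_N\ell_\theta.\tag{7}$$

**Theorem 2 (Excess-risk consistency).** *Under the hypotheses of Statement II, $\mathbb E\,\mathcal E_N=O(N^{-1/2})$. Since $K$, $C$ and $\Lambda_\varepsilon$ are fixed under those hypotheses, Statement II follows by Markov's inequality.*

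*Proof.* Treat the entries of $(G,D,\log b,W,\beta)$ as independent real coordinates. Their values on $\mathcal P$ lie in a box, which we rescale to $[0,1]^k$ with coordinate $x$. Formulas (1)–(3) define $h_x$ for every real $x$. All denominators are positive, so $h_x$ is smooth jointly in $(x,F,a,A)$.

Since $a_i\ge\rho$, we have $m\le1/\rho$, and $(F,a,A)$ lies in a finite union of compact sets on which $a>0$. For $I\subseteq\{1,\dots,k\}$, let $\partial_I$ differentiate once in each coordinate of $I$. By compactness, there is a constant $c$ with
$$|\partial_I\ell_x|\le c(1+\|Y\|)\qquad\text{for all }I\text{ and all }x\in[0,1]^k.$$
We may therefore differentiate under the expectation. The variance formula for a sample mean gives
$$\mathbb E|\partial_I\nu_N\ell_x|=\mathbb E|\nu_N\partial_I\ell_x|\le c(1+\|Y\|_{L^2})/\sqrt N.$$

A smooth function $g$ on $[0,1]$ satisfies $|g(x)|\le|g(y)|+\int_0^1|g'|$ for all $x,y$, and hence $|g(x)|\le\int_0^1|g|+\int_0^1|g'|$. Applying this in each coordinate in turn gives, for smooth $g$ on the cube,
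$$\sup|g|\le\sum_I\int_{[0,1]^k}|\partial_Ig|.$$
Take $g(x)=\nu_N\ell_x$ and take expectations. By (7), $\mathbb E\,\mathcal E_N\le2^kc(1+\|Y\|_{L^2})/\sqrt N$. ∎

The last theorem shows that the factor $\sqrt{KC\log\Lambda_\varepsilon}$ is also valid quantitatively. The number of coordinates of $\theta$ is
$$P=K(C+r+1)+C+qK(1+C)\le(r+2q+3)KC.$$

**Theorem 3 (Explicit rate).** *Assume only that features have norm at most $R$, that $U<\infty$, and that $\|Y\|_{L^2}<\infty$. Put $\Lambda=5U\lambda=95U^3\gamma^S$. For every $N\ge1$,*
$$\mathbb E\,\mathcal E_N\le36H\big(H+\|Y\|_{L^2}\big)\sqrt{\frac{P\log\Lambda}{N}}.$$

*Proof.* **Finite families.** Let $\mathcal G$ be a finite family of functions of $X=(\mu,Y)$, all satisfying $|g|\le Z$ for some $Z\in L^2$. Then
$$\mathbb E\max_{g\in\mathcal G}\nu_Ng\le2\|Z\|_{L^2}\sqrt{2\log|\mathcal G|/N}.\tag{8}$$
Indeed, replace $\mathbb Eg$ by the average over an independent sample, using Jensen's inequality, and exchange paired observations according to independent uniform signs $\sigma_n$. This bounds the left side by $\frac2N\mathbb E\max_g\sum_n\sigma_ng(X_n)$.

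Condition on the data and put $\Sigma=\sum_nZ(X_n)^2$. Since $\cosh y\le e^{y^2/2}$, for each $t>0$ we have
$$\mathbb E_\sigma\max_g\sum_n\sigma_ng(X_n)\le\frac1t\log\sum_g\mathbb E_\sigma e^{t\sum_n\sigma_ng(X_n)}\le\frac{\log|\mathcal G|}t+\frac{t\Sigma}2.$$
Optimizing in $t$ and using $\mathbb E\sqrt\Sigma\le\sqrt N\|Z\|_{L^2}$ proves (8).

**The whole class.** Take $Z=2H(H+\|Y\|)$. By Lemma 1,
$$|\ell_\theta|\le Z,\qquad|\ell_\theta-\ell_{\theta'}|\le Z\lambda\|\theta-\theta'\|.$$
For $j\ge1$, choose a maximal $2^{-j}/\lambda$-separated subset of $\mathcal P$, and let $\pi_j\theta$ be a point of it nearest to $\theta$. Comparing volumes of balls shows that this subset has at most $(1+2^{j+1}U\lambda)^P\le\Lambda^{jP}$ points. Now write
$$\ell_\theta=\ell_{\pi_1\theta}+\sum_{j\ge2}\big(\ell_{\pi_j\theta}-\ell_{\pi_{j-1}\theta}\big).$$
For each $j\ge1$, the $j$th term is bounded by $3\cdot2^{-j}Z$ and ranges over at most $\Lambda^{2jP}$ functions. Applying (8) term by term, which dominated convergence permits, gives
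$$\mathbb E\sup_\theta\nu_N\ell_\theta\le12\|Z\|_{L^2}\sqrt{\frac{P\log\Lambda}N}\ \sum_{j\ge1}2^{-j}\sqrt j.$$
The sum is at most $3/2$, because $\sqrt j\le(1+j)/2$. The result follows from (7). ∎

**Remark 6 (Comparison of constants).** Suppose $\varepsilon\le1$ and $K\ge2$, so that $\rho\le1/2$. Then
$$\gamma\le28J/\varepsilon\le(\varepsilon^{-1}\rho^{-2})^{2(J+1)},$$
and hence $\gamma^S\le\Lambda_\varepsilon^2$. Also $\|\log b\|_\infty\le\log(1/\rho)$ and $\Lambda_\varepsilon\ge\rho^{-4}\ge16$. Therefore
$$P\log\Lambda\le c\,KC\log\Lambda_\varepsilon,$$
where $c$ depends only on $r,q,R,B$ and the bounds on $g_k,L_k,W$. Theorem 3 thus recovers the complexity factor of Statement II uniformly in $K,C,S,J,\varepsilon$ and $\rho$. It also reduces the depth term from $S(J+1)\log(c_1\varepsilon^{-1}\rho^{-2})$ to $S\log(28J/\varepsilon)$.
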